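\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{tcolorbox}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}{Question}
\newtcolorbox{ShadedBox}{colback=black!12,colframe=black!12,arc=0pt}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\newcommand{\Lhat}{\widehat L}
\newcommand{\MSE}{\mathrm{MSE}^{(k)}_{\mathrm{CV}}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title[Cross-Validation of Majority]{Cross-Validation of Majority:\\
Pivotal Labels, Paired Folds, and the Minimax Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

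\begin{document}

\begin{abstract}
Nachum, Urbanke and Weinberger showed that $k$-fold cross-validation of an
empirical risk minimizer on $n$ samples has worst-case mean-squared error
$\Omega(\sqrt k/n)$. The bound rests on their main theorem, which describes the
fold covariance of the majority algorithm and is proved with a local limit
theorem, Poisson summation and separate estimates for small and large folds.

We give a short elementary proof. Pairing the labels of two folds writes the
covariance as one central binomial probability times an average of others.
From this identity we obtain:

1. The covariance lies between $\sqrt k/(9n)$ and $\sqrt k/n$ for every fold
size. The minimax bound follows with constant $1/18$, including the case of ties.

2. The mean and variance of a single counting variable determine the covariance
up to a relative error $O(1/n)$. This gives all the asymptotic formulas of the
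original theorem, monotonicity in the fold size, and the minimum at three folds.
\end{abstract}

\maketitle

\section{Introduction}

Cross-validation (CV) estimates the risk of a learning algorithm by splitting the
sample into $k$ folds and testing on each fold a hypothesis trained on the others.
All $n$ observations serve as test points, so one might hope for the mean-squared
error (MSE) of order $1/n$ that $n$ fresh test points would give. However, the
fold estimates are correlated. Nachum, Urbanke and Weinberger \cite{NUW25,NUW26}
showed that for empirical risk minimization (ERM) this costs a factor of at least
order $\sqrt k$ in the worst case. Their example is the majority algorithm on
random labels, and nearly all the work lies in estimating the covariance of two
of its folds. The purpose of this paper is to make that estimate easy.

\subsection{Setup and Notation}

We use the framework of \cite{NUW25} for binary classification with the $0$--$1$
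loss, and write labels as $\pm1$. The sample $S^n=((x_a,y_a))_{a\le n}$ is
i.i.d.\ from $\D$, and $L(h)=\Pp_{(x,y)\sim\D}(h(x)\ne y)$. As in that paper,
an algorithm $\A$ may use internal randomness, independent of the sample, and is
\emph{symmetric}: reordering its input almost surely leaves its output unchanged.

Throughout, $k\ge2$ divides $n$, and the folds $I_1,\dots,I_k$ partition
$\{1,\dots,n\}$ into sets of size $m=n/k$. Let $S_{-i}$ be the sample without
fold $i$, and let $\Lhat_i$ be the fraction of fold $i$ that $\A(S_{-i})$
misclassifies. Define
\[
\MSE(\A,\D)=\E\Big[\Big(\frac1k\sum_{i=1}^k\Lhat_i-L(\A(S^n))\Big)^2\Big],
\qquad
\mathfrak R_{\mathrm{CV}}(\A)=\min_{k\mid n,\ k\ge2}\ \sup_{\D}\ \MSE(\A,\D).
\]
An ERM returns a hypothesis with the fewest training errors in a class
$\mathcal H$. We assume $|\mathcal H|\ge2$. This is necessary for the lower bound,
since a fixed hypothesis has MSE at most $1/(4n)$.

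A \emph{fair sign} is a uniform element of $\{-1,1\}$. We say that $\D$ has
\emph{random labels} if $y$ is a fair sign independent of $x$. The
\emph{majority algorithm} outputs the constant $+1$ if the sum of its training
labels is positive, and the constant $-1$ otherwise. We write $\Cov(n,m)$ for
its fold covariance $\Cov(\Lhat_1,\Lhat_2)$ under random labels.

\subsection{Background and Motivation}

The analysis in \cite{NUW25} starts from the formula
\begin{equation}\label{eq:sum}
\Cov(n,m)=2^{-n}\sum_{j=0}^{m-1}\binom{m-1}{j}^2
\binom{n-2m}{\lfloor(n-m)/2\rfloor-j}.
\end{equation}
Its terms involve binomial coefficients away from the center. These are replaced
by Gaussian densities, in one way for small $m$ and in another for large $m$, and
the resulting errors must be tracked. The final answer, however, has the same
order $1/\sqrt{mn}=\sqrt k/n$ in both ranges.

\begin{ShadedBox}
\begin{question}\label{q1}
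Does one elementary argument give the order, the asymptotics and the monotonicity
of $\Cov(n,m)$?
\end{question}
\end{ShadedBox}

On a distribution with a single input, an ERM follows the majority label whenever
there is one. Ties are rare, but the covariance comes from rare events too, so
they cannot simply be discarded.

\begin{ShadedBox}
\begin{question}\label{q2}
Does the same argument give the minimax bound however the ERM resolves ties?
\end{question}
\end{ShadedBox}

\subsection{Our Contributions}

We answer both questions affirmatively. The proofs use no result of \cite{NUW25},
and their only analytic inputs are Stirling's formula for $\binom{2j}{j}$ and
Jensen's inequality.

\smallskip\noindent\textbf{Question~\ref{q1}.}
Let $q(t)$ be the central mass of $\mathrm{Bin}(t,1/2)$. In
Section~\ref{sec:identity} we show that
\[
4\Cov(n,m)=q(2m-2)\cdot\E_*[q(n-2m+J)],
\]
where $\E_*$ averages over a count $J\in\{0,\dots,m-1\}$. Only central masses
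appear. The range of $J$ gives the order $\sqrt k/n$, and its first two moments
give the rest of Theorem~\ref{thm:main}. This recovers
\cite[Theorem 4.11]{NUW25} without the restriction $m=\Omega(n^{1/5})$, as well
as its detailed form \cite[Theorem B.1]{NUW25} with equal or smaller error terms
(Appendix~\ref{app:recover}). One clause of the detailed form, the location of
the minimum when $3\nmid n$, is false as stated. Appendix~\ref{app:error} proves
the corrected statement.

\smallskip\noindent\textbf{Question~\ref{q2}.}
In Section~\ref{sec:minimax} we prove $\sup_\D\MSE(\A,\D)\ge\sqrt k/(18n)$ for
every ERM and all $n$ and $k$, which gives \cite[Corollary 4.12]{NUW25}.

\smallskip
Section~\ref{sec:holdout} adds a short proof of the complementary statement that
some algorithm has MSE $\Omega(k/n)$. We do not revisit the separate results of
\cite{NUW25} on stability, on linear functions, or on the constants of the
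square-wave algorithm.

\section{Preliminaries on Central Binomial Masses}

For integers $j,t\ge0$ let
\[
u_j=4^{-j}\binom{2j}{j},\qquad
q(t)=2^{-t}\binom{t}{\lceil t/2\rceil}=u_{\lceil t/2\rceil}.
\]
Thus $q(t)$ is the probability that a sum of $t$ independent fair signs lies in
$\{0,1\}$. Since $u_{j+1}/u_j=(2j+1)/(2j+2)$, the function $q$ is nonincreasing.
Stirling's formula gives
\begin{equation}\label{eq:stirling}
u_j=\frac1{\sqrt{\pi j}}\Big(1-\frac1{8j}+O(j^{-2})\Big)\qquad(j\ge1).
\end{equation}
We need the following classical bounds, in which $1/0=\infty$.

\begin{lemma}[Wallis Inequalities]\label{lem:wallis}
The sequence $(j+1)u_j^2$ decreases from $1$ to $1/\pi$, and
\[
\frac{2}{\pi(t+2)}\le q(t)^2\le\frac{2}{\pi t}\qquad(t\ge0).
\]
\end{lemma}

\begin{proof}
We have
$\frac{j}{j+1}<\big(\frac{2j+1}{2j+2}\big)^2<\frac{j+1/2}{j+3/2}<\frac{j+1}{j+2}$.
Hence $ju_j^2$ increases, while $(j+\frac12)u_j^2$ and $(j+1)u_j^2$ decrease. All
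three tend to $1/\pi$ by \eqref{eq:stirling}. In particular
$ju_j^2\le1/\pi\le(j+\frac12)u_j^2$, and we take $j=\lceil t/2\rceil$.
\end{proof}

\section{Prior Work}

Blum, Kalai and Langford \cite{BKL99} compared CV with a single hold-out set.
Kumar, Lokshtanov, Vassilvitskii and Vattani \cite{KLVV13} expressed the
covariance of two held-out losses through the product of the effects that the two
test points have on each other; see \cite[Proposition 1]{Pin26} for a recent
account. Lemma~\ref{lem:pivotal} is an instance of their idea, combined with the
standard relation between pivotal variables and first-order Fourier coefficients
of monotone Boolean functions \cite[Chapter 2]{OD14}.

The closest work is \cite{NUW25}, to which the theorems reproved here are due. Its
derivation of \eqref{eq:sum} reaches the probability in our
Lemma~\ref{lem:pivotal} by a longer calculation. Its estimate for sublinear $m$
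already extracts the factor $u_{m-1}$ and uses moments of the normalized weights
$\binom{m-1}{j}^2$. In our notation, it averages over the common value of two
label sums. We average instead over the number of positions at which the two
label sequences agree, and this change removes the need for Gaussian
approximation. Separating agreeing from disagreeing steps is itself classical:
it is the $45^\circ$ rotation that relates two independent walks on $\mathbb Z$
to the simple random walk on $\mathbb Z^2$.

The conference paper \cite{NUW26} also presents the majority analysis and the
minimax bound, and treats ties as a lower-order effect. We have consulted only
excerpts of it, so theorem numbers and comparisons of proofs refer to
\cite{NUW25}.

More recently, Du, Liu, Li and Guo \cite[Proposition 3]{DLLG26} found the
limiting MSE of a closely related threshold rule. It contains the same factor
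$1/\sqrt{2k-3}$ as \eqref{eq:fixedk} below, but it is a limit for fixed $k$,
whereas the minimax bound must hold uniformly in $k$. That paper and
\cite{Pin26} also give sharp constants for the largest possible inflation of the
variance over all learners.

\section{Results}

\subsection{The Fold Covariance of Majority}\label{sec:identity}

All our examples have random labels, so every hypothesis has risk $1/2$. In each
of them, $\A(S_{-i})$ makes one prediction $f_i\in\{-1,1\}$ on all inputs in the
support of $\D$, and $f_i$ depends on the sample only through the label sum of
$S_{-i}$. Then $\Lhat_i-\frac12=-\frac1{2m}f_i\sum_{a\in I_i}y_a$ has mean $0$ and
variance $1/(4m)$. Since the labels within a fold are exchangeable,
\begin{equation}\label{eq:mse}
\MSE=\frac1{4n}+\frac1{k^2}\sum_{i\ne j}\Cov(\Lhat_i,\Lhat_j),
\qquad
4\Cov(\Lhat_i,\Lhat_j)=\E[y_ay_bf_if_j]
\end{equation}
for any $a\in I_i$ and $b\in I_j$ with $i\ne j$.

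Fix $a\in I_1$ and $b\in I_2$. Let $U$, $V$ and $W$ be the label sums over
$I_1\setminus\{a\}$, over $I_2\setminus\{b\}$, and over the $n-2m$ indices outside
$I_1\cup I_2$. The training sums of $f_1$ and $f_2$ are then $y_b+V+W$ and
$y_a+U+W$. A label is \emph{pivotal} for a prediction if flipping the label
changes the prediction.

\begin{lemma}[Pivotal Labels]\label{lem:pivotal}
If $f_1$ and $f_2$ are deterministic nondecreasing functions of their training
sums, then
\[
4\Cov(\Lhat_1,\Lhat_2)
=\Pp(y_b\text{ is pivotal for }f_1\text{ and }y_a\text{ is pivotal for }f_2)\ge0.
\]
In particular, $4\Cov(n,m)=\Pp(U=V,\ U+W\in\{0,1\})$.
\end{lemma}

\begin{proof}
Fix all labels except $y_a$ and $y_b$. Now $f_1$ depends only on $y_b$ and $f_2$
only on $y_a$, so the mean of $y_ay_bf_1f_2$ is
$\E_{y_b}[y_bf_1]\cdot\E_{y_a}[y_af_2]$. By monotonicity, each factor is $1$ if
the label is pivotal and $0$ otherwise. For majority, the two pivotal events are
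$V+W\in\{0,1\}$ and $U+W\in\{0,1\}$. Together they force $U=V$, because $U$ and
$V$ have the same parity.
\end{proof}

Summing over the common value of $U$ and $V$ gives \eqref{eq:sum}, which we will
not need. Instead, fix a matching of $I_1\setminus\{a\}$ with $I_2\setminus\{b\}$
into $m-1$ pairs, and let $J$ count the pairs whose two labels agree. Write $\E_*$
for expectation conditional on $U=V$.

\begin{lemma}[Paired Folds]\label{lem:pair}
It holds that $4\Cov(n,m)=u_{m-1}\,\E_*[q(n-2m+J)]$.
\end{lemma}

\begin{proof}
Reveal which pairs disagree, together with the labels in those pairs. This
determines $J$ and $U-V$. The $J$ common labels of the agreeing pairs and the
$n-2m$ labels in $W$ remain independent fair signs. The disagreeing pairs
contribute $(U-V)/2$ to $U$. So if $U=V$, then $U+W$ is exactly the sum of the
$n-2m+J$ unrevealed signs, and it lies in $\{0,1\}$ with probability $q(n-2m+J)$.
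Finally, $\Pp(U=V)=u_{m-1}$, since $U-V$ is a sum of $2m-2$ independent fair
signs. Now apply Lemma~\ref{lem:pivotal}.
\end{proof}

\begin{theorem}[Fold Covariance of Majority]\label{thm:main}
Let $m\mid n$ and $k=n/m\ge2$.

\smallskip\noindent\textbf{(A) Order.} For every fold size,
\[
\frac{\sqrt k}{9n}\le\Cov(n,m)\le\frac{\sqrt k}{n}.
\]

\noindent\textbf{(B) Sharp form.} If $m=n/2$, then $\Cov(n,m)=q(m-1)^2/4$. If
$m\le n/3$, then
\[
\Cov(n,m)=\frac{u_{m-1}}{2\sqrt{\pi(2n-3m+\theta)}}
\qquad\text{for some }\theta=\theta(n,m)\in[-2,4].
\]

\noindent\textbf{(C) Monotonicity and minimizer.} For $n\ge625$, $\Cov(n,m)$ is
strictly decreasing along the divisors $m\le n/3$ of $n$. For all sufficiently
large $n$ divisible by $3$, the covariance is uniquely minimized by $k=3$.
\end{theorem}

\begin{proof}
In Lemma~\ref{lem:pair}, use $0\le J\le m-1$ and then Lemma~\ref{lem:wallis}:
\[
\frac{\sqrt2}{\pi\sqrt{mn}}\le u_{m-1}\,q(n-m-1)\le4\Cov(n,m)
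\le u_{m-1}\,q(n-2m)\le\sqrt{\frac{2}{\pi m(n-2m)}}.
\]
As $\sqrt2/\pi>4/9$, this proves the lower bound in (A). It also proves the upper
bound when $k\ge3$, since then $n-2m\ge n/3$. When $k=2$ we have $W=0$, so the
two pivotal events are independent and
$4\Cov(n,m)=q(m-1)^2=u_{\lfloor m/2\rfloor}^2\le2/m=4/n$. This completes (A) and
the first claim of (B). For the rest of (B) and for (C), see
Appendices~\ref{app:sharp} and~\ref{app:mono}.
\end{proof}

\subsection{The Minimax Lower Bound for ERM Algorithms}\label{sec:minimax}

Only the lower bound in (A) is needed here. Two folds that resolve ties in the same
way have the covariance of majority, and by Lemma~\ref{lem:pivotal} the other
pairs of folds cannot cancel their contribution.

\begin{corollary}\label{cor:minimax}
For every ERM $\A$ there is a distribution $\D$ such that, for all $n$ and all
$k\ge2$ dividing $n$,
\[
\MSE(\A,\D)\ge\frac{\sqrt k}{18n}.
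\]
In particular, $\mathfrak R_{\mathrm{CV}}(\A)\ge\sqrt{k^*}/(18n)$ if $k^*$ folds
attain the minimum that defines $\mathfrak R_{\mathrm{CV}}(\A)$.
\end{corollary}

\begin{proof}
Choose an input $x_0$ on which two hypotheses of $\mathcal H$ differ, and let $\D$
have input $x_0$ and a random label. Condition on the internal randomness of all
$k$ runs. By symmetry, the prediction $f_i$ at $x_0$ is a function of the training
sum. By the ERM property, it is the sign of that sum whenever the sum is nonzero.
Let $\tau_i\in\{-1,1\}$ be its value at sum zero, with $\tau_i=-1$ if $n-m$ is odd.

Each $f_i$ is nondecreasing, so all fold covariances are nonnegative by
Lemma~\ref{lem:pivotal}. If $i\ne j$ and $\tau_i=\tau_j$, then
$\Cov(\Lhat_i,\Lhat_j)=\Cov(n,m)$. This is the definition when the common value
is $-1$, and the other case follows by negating all labels and predictions. If
$s$ of the $\tau_i$ equal $1$, there are $s^2+(k-s)^2-k\ge k^2/2-k$ such ordered
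pairs. By \eqref{eq:mse} and Theorem~\ref{thm:main}(A), the conditional MSE is at
least
\[
\frac1{4n}+\Big(\frac12-\frac1k\Big)\frac{\sqrt k}{9n}\ge\frac{\sqrt k}{18n}.
\]
Averaging over the internal randomness finishes the proof.
\end{proof}

Ties can change the leading constant. For odd $k=n$, let each run resolve ties
with its own fair coin. Each factor in the proof of Lemma~\ref{lem:pivotal} then
averages to $\frac12\mathbf 1_{\{|W|=1\}}$, and the fold covariance is
$\frac12\Cov(n,1)$.

\subsection{An Algorithm with the Hold-Out Rate}\label{sec:holdout}

The same factorization gives \cite[Corollary 4.15]{NUW25}. We replace the square
wave used there by a sine wave, which a randomized algorithm can realize in
expectation.

\begin{proposition}
For all $n$ and all $k\ge2$ dividing $n$, there is a symmetric randomized
algorithm with $\MSE\ge k/(8en)$ under random labels.
\end{proposition}

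\begin{proof}
Let $\omega=\arcsin(m^{-1/2})$. On training sum $R$, output a constant hypothesis
$\pm1$ with mean $\sin(\omega R+\varphi)$, using fresh randomness in each run.
Given $W$, the variables $y_bf_1$ and $y_af_2$ are independent. By the addition
formulas, each has conditional mean
$\sin\omega\,(\cos\omega)^{m-1}\cos(\omega W+\varphi)$. Choose
$\varphi\in\{0,\pi/2\}$ with $\E\cos^2(\omega W+\varphi)\ge1/2$. Then, with
$0^0=1$,
\[
4\Cov(\Lhat_1,\Lhat_2)\ge\frac1{2m}\Big(1-\frac1m\Big)^{m-1}\ge\frac1{2em},
\]
and \eqref{eq:mse} gives $\MSE\ge\frac1{4n}+\frac{k-1}{8en}\ge\frac{k}{8en}$.
\end{proof}

\section{Conclusion}

The rate $\sqrt k/n$ is a product of two probabilities. Two test labels contribute
to the fold covariance of majority exactly when each decides the prediction for
the other. For this, the remaining labels of their two folds must have equal
sums, which has probability of order $1/\sqrt m$. The vote must then be balanced,
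which has conditional probability of order $1/\sqrt n$. Pairing the folds makes
this description exact, because it shows that the first condition leaves a sum of
independent fair signs for the second.

\begin{thebibliography}{DLLG26}
\footnotesize

\bibitem[BKL99]{BKL99}
A. Blum, A. Kalai and J. Langford.
Beating the hold-out: bounds for $K$-fold and progressive cross-validation.
In \emph{Conference on Computational Learning Theory}, 1999.

\bibitem[DLLG26]{DLLG26}
H. Du, Z. Liu, X. Li and B. Guo.
How wrong can the standard error of cross-validation be? Sharp bounds for fitting,
choosing, and testing on the same labels. Preprint, arXiv:2612.42377.

\bibitem[KLVV13]{KLVV13}
R. Kumar, D. Lokshtanov, S. Vassilvitskii and A. Vattani.
Near-optimal bounds for cross-validation via loss stability.
In \emph{International Conference on Machine Learning}, 2013.

\bibitem[NUW25]{NUW25}
I. Nachum, R. Urbanke and T. Weinberger.
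The structure of cross-validation error: stability, covariance, and minimax limits.
Preprint, arXiv:2511.03554, 2025.

\bibitem[NUW26]{NUW26}
I. Nachum, R. Urbanke and T. Weinberger.
Minimax limits of $k$-fold cross-validation via majority.
In \emph{Conference on Learning Theory}, PMLR 336, pp.~6811--6848, 2026.
arXiv:2605.25859.

\bibitem[OD14]{OD14}
R. O'Donnell. \emph{Analysis of Boolean Functions}.
Cambridge University Press, 2014.

\bibitem[Pin26]{Pin26}
E. Pintelas.
The variance of cross-validation in the proportional regime: exact laws and
critical learners. Preprint, arXiv:2612.41595.

\end{thebibliography}

\appendix

\section{Majority Algorithm}

\subsection{Proof of Theorem~\ref{thm:main}(B)}\label{app:sharp}

\begin{proof}
Let $m\le n/3$ and $r=m-1$.

\smallskip\noindent\textbf{Step 1: Two moments of $J$.}
Put $\alpha_r=r^2/(2r-1)$, so that $r/2\le\alpha_r\le(r+1)/2$ for every integer
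$r\ge0$. Suppose $r\ge1$. Given $U=V$, a specified pair agrees with probability
$\frac12u_{r-1}/u_r=r/(2r-1)$. Given also that it agrees, the other pairs form the
same conditioned experiment with $r-1$ pairs. Hence $\E_*J=\alpha_r$ and
$\E_*[J(J-1)]=\alpha_r\alpha_{r-1}\le\alpha_r^2$. Therefore
\[
\frac{m-1}2\le\E_*J\le\frac m2,\qquad \Var_*(J)\le\frac m2 .
\]
These bounds also hold for $r=0$, where $J=0$.

\smallskip\noindent\textbf{Step 2: Jensen's inequality.}
Let $K=n-2m+J$ and $\mu=\E_*K$. Take expectations in the identity
$\frac1K=\frac1\mu-\frac{K-\mu}{\mu^2}+\frac{(K-\mu)^2}{\mu^2K}$. Since $K\ge m$,
\[
\E_*\frac1K\le\frac1\mu+\frac1{2\mu^2}\le\frac1{\mu-1/2}.
\]
Lemma~\ref{lem:wallis}, with Jensen's inequality on each side, now gives
\[
\sqrt{\frac2{\pi(\mu+2)}}\le\E_*\sqrt{\frac2{\pi(K+2)}}\le\E_*q(K)
\le\sqrt{\frac2\pi\,\E_*\frac1K}\le\sqrt{\frac2{\pi(\mu-1/2)}}.
\]
By Step 1, $2n-3m-1\le2\mu\le2n-3m$. Thus
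$\E_*q(K)=2/\sqrt{\pi(2n-3m+\theta)}$ with $-2\le\theta\le4$, and
Lemma~\ref{lem:pair} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(C)}\label{app:mono}

\begin{proof}
Let $m<m'\le n/3$ divide $n$, and put $d=m'-m\ge1$. Since $n/m>n/m'\ge3$ are
integers, we have $m\le n/4$ and $1\le n/m-n/m'<nd^2/m^2$. The latter says that
$m<d\sqrt n$. By (B) and the decrease of $mu_{m-1}^2$,
\[
\frac{\Cov(n,m)^2}{\Cov(n,m')^2}\ge\frac{m'(2n-3m'-2)}{m(2n-3m+4)}.
\]
On the right, the numerator minus the denominator equals
\[
d(2n-3m-3m'-2)-6m>d\Big(\frac n4-2-6\sqrt n\Big),
\]
which is positive for $n\ge625$. This proves monotonicity.

It remains to compare $k=3$ with $k=2$ when both divide $n$. For each fixed
$k\ge2$, (B) and \eqref{eq:stirling} give
\begin{equation}\label{eq:fixedk}
2\pi n\Cov(n,n/k)=\frac{k}{\sqrt{2k-3}}+O(1/n).
\end{equation}
The main term is $\sqrt3$ for $k=3$ and $2$ for $k=2$.
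\end{proof}

\subsection{The Asymptotic Formulas}\label{app:recover}

Items (a)--(e) below imply parts (A)--(E) of \cite[Theorem B.1]{NUW25}, where
$u_j$ is denoted $S_j$. The error in (a) is smaller by a factor $m$, and (d) no
longer requires $m=\Omega(n^{2/3}\log^{1/3}n)$. Part (F) is covered by
Theorem~\ref{thm:main}(C) and Appendix~\ref{app:error}.

\begin{corollary}
Let $n\ge3$ and $m\mid n$. For $m\ge2$ put $G=1/\big(2\pi\sqrt{(m-1)(2n-3m)}\big)$.
The following hold with absolute implied constants.
\begin{enumerate}
\item[(a)] For $1\le m\le n/3$,
$\Cov(n,m)=u_{m-1}/\big(2\sqrt{\pi(2n-3m)}\big)+O(m^{-1/2}n^{-3/2})$.
\item[(b)] $\Cov(n,1)=2^{-n}\binom{n-2}{\lfloor(n-1)/2\rfloor}
=1/\sqrt{8\pi(n-2)}+O(n^{-3/2})$.
\item[(c)] For $2\le m\le n/3$,
$\Cov(n,m)=G\big(1-\frac1{8(m-1)}\big)+O(m^{-5/2}n^{-1/2}+m^{-1/2}n^{-3/2})$.
The error is $O(1/n)$ when $m=\Omega(n^{1/5})$.
\item[(d)] For $2\le m\le n/3$, $\Cov(n,m)=G+O(m^{-3/2}n^{-1/2})$.
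\item[(e)] For even $n$, $\Cov(n,n/2)=\frac1{\pi(n-2)}+O(n^{-2})$.
\end{enumerate}
\end{corollary}

\begin{proof}
Since $2n-3m\ge n$, deleting $\theta$ in Theorem~\ref{thm:main}(B) changes the
value by a factor $1+O(1/n)$. This gives (a). Substituting \eqref{eq:stirling}
into (a) gives (c), and (c) implies (d). For (b) and (e), apply
Lemma~\ref{lem:wallis} to $4\Cov(n,1)=q(n-2)$ and $4\Cov(n,n/2)=q(n/2-1)^2$.
\end{proof}

\section{A Correction to the Minimizer in the Original Theorem}\label{app:error}

The last display of \cite[Theorem B.1(F)]{NUW25} places the minimum of $\Cov(n,m)$
at the largest divisor $m\le n/3$, for all large $n$. Its proof takes this divisor
to be $n/3-O(1)$, which fails when $3\nmid n$. For example, if $n=2p$ with $p$ a
large prime, the divisor is $2$, whereas Theorem~\ref{thm:main}(A) gives
$\Cov(n,2)=\Theta(n^{-1/2})$ and $\Cov(n,p)=\Theta(n^{-1})$. The correct statement
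is as follows.

\begin{proposition}
Let $n$ be sufficiently large, and let $k_0$ be its smallest divisor that is at
least $3$. The fold covariance of majority is uniquely minimized by $k=k_0$ if $n$
is odd or $k_0\le5$, and by $k=2$ otherwise.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:main}(C), the only candidates are $k_0$ and, for even $n$,
$k=2$. If $k_0\in\{3,4,5\}$, then $k_0/\sqrt{2k_0-3}<2$, so \eqref{eq:fixedk}
favors $k_0$. The value $k_0=6$ cannot occur. If $k_0\ge7$, then $m=n/k_0\le n/7$.
By Theorem~\ref{thm:main}(B) and Lemma~\ref{lem:wallis}, uniformly in such $m$,
\[
2\pi n\Cov(n,m)\ge\frac{n}{\sqrt{m(2n-3m+4)}}\ge\frac7{\sqrt{11}}-O(1/n).
\]
Since $7/\sqrt{11}>2$, comparison with \eqref{eq:fixedk} favors $k=2$ when $n$ is
even.
\end{proof}

\end{document}
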